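\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\vA}{{\boldsymbol A}}
\newcommand{\vD}{{\boldsymbol D}}
\newcommand{\vb}{{\boldsymbol b}}
\newcommand{\vg}{{\boldsymbol g}}
\newcommand{\vh}{{\boldsymbol h}}
\newcommand{\vp}{{\boldsymbol p}}
\newcommand{\vq}{{\boldsymbol q}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\vw}{{\boldsymbol w}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vy}{{\boldsymbol y}}
\newcommand{\vo}{{\boldsymbol 0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}{Definition}[section]
\numberwithin{equation}{section}

\title[The ReLU Condition Number via Convexity]{The Optimal Condition Number of a ReLU Layer:\\ A Short Proof via Convexity}
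\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xia and Zhou proved that every ReLU layer has condition number at least $\sqrt2$, and that a Gaussian layer with $n$ inputs and $m\ge C_\delta n$ outputs has condition number at most $\sqrt2+\delta$ with high probability. Most of their proof is devoted to pairs of nearby inputs. We show that such pairs need no probabilistic analysis of their own: by convexity and the parallelogram law, the distortion of a nearby pair is controlled by the distortions of three well-separated pairs. A single net argument then gives the whole theorem, including its extension to arbitrary cones with quadratic dependence on the Gaussian width.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}
A layer of a ReLU network is a map $\vx\mapsto\sigma(\vA\vx+\vb)$, where $\vA\in\R^{m\times n}$, $\vb\in\R^m$, and $\sigma(t):=\max(0,t)$ acts on each coordinate. Let $\mathcal L_{\vA,\vb}$ and $\mathcal U_{\vA,\vb}$ be the infimum and the supremum of
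\begin{equation}\label{eq:quotient}
\frac{1}{\sqrt m}\cdot\frac{\|\sigma(\vA\vx+\vb)-\sigma(\vA\vy+\vb)\|_2}{\|\vx-\vy\|_2}
\end{equation}
over all $\vx\ne\vy$ in $\R^n$. The \emph{condition number}
\[
\beta_{\vA,\vb}:=\mathcal U_{\vA,\vb}/\mathcal L_{\vA,\vb},
\]
taken to be $\infty$ when $\mathcal L_{\vA,\vb}=0$, measures how much the layer distorts distances. Xia and Zhou \cite{XZ} showed that it is never below $\sqrt2$ and that Gaussian weights approach this value. The difficulty is that the denominator in \eqref{eq:quotient} can be arbitrarily small, whereas a net argument leaves a fixed additive error in the numerator. We ask: \emph{can an estimate with additive error control \eqref{eq:quotient} at every scale?}

\subsection{Related Works}
For a fixed matrix, lower Lipschitz bounds were obtained by Puthawala et al.\ \cite{PKLDH} and sharpened by Freeman and Haider \cite{FH}. For Gaussian weights, the expected squared distance between two outputs is given by the arc-cosine kernel of Cho and Saul \cite{CS}. Uniform concentration around it, with an additive error on a bounded set, goes back to Giryes, Sapiro and Bronstein \cite{GSB}, with a correction by Gulcu and Gungor \cite{GG}. A version with random biases is in \cite{DGJS}.

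The closest work is \cite{XZ}, which obtains a multiplicative error on any cone and deduces the condition number bound from it. Well-separated pairs are treated there by a net argument. For nearby pairs, the rows $\boldsymbol a_i$ of $\vA$ are sorted by the sizes of $\langle\boldsymbol a_i,\vx\rangle$ and $\langle\boldsymbol a_i,\vx-\vy\rangle$, and the resulting indicator functions are smoothed. This takes three expectation lemmas and three uniform concentration lemmas, each of the latter with its own net \cite[Section 6]{XZ}.

On the whole space $\R^n$, another route is to integrate the weight distribution condition of Hand and Voroninski \cite{HV} along segments. That condition is itself a uniform estimate for discontinuous activation patterns. Daskalakis, Rohatgi and Zampetakis \cite{DRZ} proved it for $m\ge C_\delta n$ by smoothing and a concentration theorem for pseudo-Lipschitz functions.

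\subsection{Our Contributions}
We answer the question affirmatively, and so obtain a short proof of the main results of \cite{XZ}. Theorems \ref{thm:lower}, \ref{thm:gauss} and \ref{thm:cone} below are the theorems with the same numbers in that paper, with the dependence on $\delta$ made explicit.

The new ingredient is Theorem \ref{thm:small}, a deterministic statement with a proof of a few lines, which replaces all of \cite[Section 6]{XZ}. Since $\sigma$ is convex, the difference quotient of the layer over a short step from $\vx$ lies, coordinate by coordinate, between its difference quotients over a long step backward and a long step forward. The parallelogram law expresses the gap between these two vectors through three distances between well-separated points, and an additive estimate is accurate enough to show that the gap is small. No truncation, smoothing or control of activation patterns is needed.

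Two classical principles lie behind this step: convergence of convex functions forces convergence of their derivatives \cite[Theorem 25.7]{Rock}, and in Euclidean space an approximate metric midpoint is close to the true midpoint. The proof of Theorem \ref{thm:lower} is that of \cite{XZ}, condensed. The additive estimate follows the usual net scheme, as in \cite{GSB,XZ}, shortened by working with distances in place of their squares. The only results we use without proof are the textbook Gaussian inequalities in Lemma \ref{lem:tools}.

\subsection{Notations and Definitions}
We write $\B^n$ and $\mathbb S^{n-1}$ for the closed Euclidean unit ball and the unit sphere of $\R^n$, and $S\pm S:=\{\vx\pm\vy:\vx,\vy\in S\}$. A \emph{cone} is a set $S$, not necessarily convex, with $\lambda S=S$ for all $\lambda>0$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries, and $\vg$ always denotes such a vector in $\R^n$. The letters $c,C$ stand for positive absolute constants, which may differ between statements.

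Define the empirical and the mean-square output distances by
\[
d_{\vA}(\vx,\vy):=\frac{\|\sigma(\vA\vx)-\sigma(\vA\vy)\|_2}{\sqrt m},\qquad
d(\vx,\vy):=\big\|\sigma(\langle\vg,\vx\rangle)-\sigma(\langle\vg,\vy\rangle)\big\|_{L^2}.
\]
Both satisfy the triangle inequality, and $\E\, d_{\vA}^2=d^2$ for standard Gaussian $\vA$. As $\sigma$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
d_{\vA}(\vx,\vy)\le\frac{\|\vA(\vx-\vy)\|_2}{\sqrt m},\qquad d(\vx,\vy)\le\|\vx-\vy\|_2 .
\end{equation}
For $\vx\ne\vy$ put
\[
R_{\vA}(\vx,\vy):=\frac{d_{\vA}(\vx,\vy)^2}{\|\vx-\vy\|_2^2},\qquad
\phi(\vx,\vy):=\frac{\sin\theta-\theta\cos\theta}{\pi}\cdot\frac{\|\vx\|_2\|\vy\|_2}{\|\vx-\vy\|_2^2},
\]
where $\theta\in[0,\pi]$ is the angle between $\vx$ and $\vy$, and $\phi:=0$ if either vector is zero. These two functions are symmetric, and are unchanged when $\vx$ and $\vy$ are multiplied by the same positive number.

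\subsection{Organization}
Section \ref{sec:main} states the two bounds on the condition number and proves the lower one. Section \ref{sec:cone} derives the upper one from the theorem on cones. Section \ref{sec:reduction} reduces that theorem to an additive estimate and a deterministic statement, which are proved in Sections \ref{sec:additive} and \ref{sec:small}.

\section{Main Results}\label{sec:main}

The first bound holds for every layer.

\begin{theorem}\label{thm:lower}
For all $\vA\in\R^{m\times n}$ and $\vb\in\R^m$, we have $\beta_{\vA,\vb}\ge\beta_{\vA,\vo}\ge\sqrt2$.
\end{theorem}

\begin{proof}
Replacing $(\vx,\vy)$ by $(\lambda\vx,\lambda\vy)$ in \eqref{eq:quotient}, with $\lambda>0$, has the same effect as replacing $\vb$ by $\vb/\lambda$. Letting $\lambda\to\infty$ gives $\mathcal L_{\vA,\vb}\le\mathcal L_{\vA,\vo}$ and $\mathcal U_{\vA,\vb}\ge\mathcal U_{\vA,\vo}$. For a unit vector $\vx$, the vectors $\sigma(\vA\vx)$ and $\sigma(-\vA\vx)$ have disjoint supports, so
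\[
4\mathcal L_{\vA,\vo}^2\le d_{\vA}(\vx,-\vx)^2=d_{\vA}(\vx,\vo)^2+d_{\vA}(-\vx,\vo)^2\le2\,\mathcal U_{\vA,\vo}^2.\qedhere
\]
\end{proof}

The second says that Gaussian weights come arbitrarily close to it once $m/n$ is large. We prove it in Section \ref{sec:cone}.

\begin{theorem}\label{thm:gauss}
Let $\vA\in\R^{m\times n}$ be standard Gaussian and let $\delta\in(0,1)$. If $m\ge C\delta^{-16}n$, then with probability at least $1-\exp(-c\delta^8m)$,
\[
\beta_{\vA,\vo}\le\sqrt2+\delta.
\]
\end{theorem}

\section{Bi-Lipschitz Bounds on Cones and Proof of Theorem \ref{thm:gauss}}\label{sec:cone}

When the inputs are confined to a cone, the dimension $n$ is replaced by a squared Gaussian width.

\begin{defi}[Gaussian width]
For a nonempty bounded set $T\subseteq\R^n$, let $\omega(T):=\E\sup_{\vx\in T}\langle\vg,\vx\rangle$.
\end{defi}

Note that $\omega(T\pm T)=2\omega(T)$ and $\omega(\B^n)=\E\|\vg\|_2\le\sqrt n$. The next theorem is proved in Section \ref{sec:reduction}.

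\begin{theorem}\label{thm:cone}
Let $S\subseteq\R^n$ be a nonempty cone, let $\vA\in\R^{m\times n}$ be standard Gaussian, and let $\delta\in(0,1)$. If
\[
m\ge C\delta^{-16}\,\omega^2\big((S-S)\cap\B^n\big),
\]
then with probability at least $1-\exp(-c\delta^8m)$, all distinct $\vx,\vy\in S$ satisfy
\begin{equation}\label{eq:cone}
\left|\frac1m\cdot\frac{\|\sigma(\vA\vx)-\sigma(\vA\vy)\|_2^2}{\|\vx-\vy\|_2^2}-\Big(\frac12-\phi(\vx,\vy)\Big)\right|\le\frac\delta2 .
\end{equation}
\end{theorem}

\begin{remark}
In \cite{XZ}, Theorems \ref{thm:gauss} and \ref{thm:cone} are stated with unspecified constants $C_\delta$ and $c_\delta$ in place of $C\delta^{-16}$ and $c\delta^8$. We do not claim that these exponents are sharp.
\end{remark}

We need three facts about $\phi$. They are known \cite{CS,GG,XZ}, and we include a proof for completeness.

\begin{lemma}\label{lem:phi}
Let $\vx,\vy\in\R^n$ be distinct. Then:
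\begin{itemize}
\item[(a)] $d(\vx,\vy)^2=\big(\frac12-\phi(\vx,\vy)\big)\|\vx-\vy\|_2^2$;
\item[(b)] $0\le\phi(\vx,\vy)\le\frac14$;
\item[(c)] $\phi(\vx,\vy)\le\epsilon/2$ if $\vx$ and $\vy$ lie within distance $\epsilon<1$ of a common unit vector.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u:=\langle\vg,\vx\rangle$ and $v:=\langle\vg,\vy\rangle$. Checking the cases $uv\ge0$ and $uv<0$ gives
\[
(\sigma(u)-\sigma(v))^2+(\sigma(-u)-\sigma(-v))^2=(u-v)^2-2\sigma(-uv).
\]
By the symmetry of $\vg$, it follows that $d(\vx,\vy)^2=\frac12\|\vx-\vy\|_2^2-\E\sigma(-uv)$. If $\vx,\vy\neq\vo$, then in polar coordinates $(u,v)$ has the law of $(\|\vx\|_2\,r\sin s,\ \|\vy\|_2\,r\sin(s-\theta))$, where $s$ is uniform on $[0,2\pi)$, $r$ is independent of $s$, and $\E r^2=2$. The product is negative exactly when $s\in(0,\theta)$ modulo $\pi$. Hence
\[
\E\sigma(-uv)=\frac2\pi\|\vx\|_2\|\vy\|_2\int_0^\theta\sin s\,\sin(\theta-s)\,ds=\phi(\vx,\vy)\|\vx-\vy\|_2^2.
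\]
If $\vx$ or $\vy$ is zero, the first and last expressions both vanish. This proves (a), and (b) follows from $0\le\sigma(-uv)\le(u-v)^2/4$. Finally, $\sin\theta\le\theta$ and $2(1-\cos\theta)\|\vx\|_2\|\vy\|_2\le\|\vx-\vy\|_2^2$ give $\phi\le\theta/(2\pi)$, and in (c) we have $\theta\le2\arcsin\epsilon\le\pi\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Apply Theorem \ref{thm:cone} with $S=\R^n$ and with $\delta/6$ in place of $\delta$. By Lemma \ref{lem:phi}(b), on the resulting event,
\[
\beta_{\vA,\vo}^2\le\frac{1/2+\delta/12}{1/4-\delta/12}=2+\frac{3\delta}{3-\delta}\le2+2\delta\le(\sqrt2+\delta)^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:cone}}\label{sec:reduction}

We combine two statements. The first, proved in Section \ref{sec:additive}, is the only concentration estimate in the argument. Its error is additive, so on its own it handles only well-separated pairs.

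\begin{theorem}\label{thm:additive}
Let $T\subseteq2\B^n$ be nonempty, let $\vA\in\R^{m\times n}$ be standard Gaussian, and let $\eta\in(0,1)$. If $m\ge C\eta^{-4}(1+\omega^2(T))$, then with probability at least $1-\exp(-\eta^2m/64)$,
\[
|d_{\vA}(\vx,\vy)-d(\vx,\vy)|\le10\eta\qquad\text{for all }\vx,\vy\in T.
\]
\end{theorem}

The second, proved in Section \ref{sec:small}, passes from one scale to all smaller scales.

\begin{theorem}\label{thm:small}
Let $\vA\in\R^{m\times n}$ be any matrix, let $\vx,\vh\in\R^n$ with $\vh\ne\vo$, and let $\tau\in[0,\frac12]$. Suppose that $|R_{\vA}(\vp,\vq)-\frac12|\le\tau$ for all distinct $\vp,\vq\in\{\vx-\vh,\ \vx,\ \vx+\vh\}$. Then
\[
\Big|R_{\vA}(\vx,\vx+t\vh)-\frac12\Big|\le15\sqrt\tau\qquad\text{for all }t\in(0,1].
\]
\end{theorem}

\begin{remark}
The auxiliary points $\vx\pm\vh$ may leave the cone $S$. We therefore apply Theorem \ref{thm:additive} to a larger set, at the cost of a factor $2$ in the Gaussian width.
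\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
We may assume $S\ne\{\vo\}$. Put
\[
K:=(S-S)\cap\B^n,\qquad T:=K+K,\qquad\epsilon:=(\delta/60)^2,\qquad\eta:=\epsilon^2/10.
\]
Since $\vx=2\vx-\vx$ and $\vo\in K$, we have $S\cap\B^n\subseteq K\subseteq T\subseteq2\B^n$. The set $K$ is symmetric and contains a unit vector, so $\omega(K)\ge\sqrt{2/\pi}$ and $1+\omega^2(T)\le6\omega^2(K)$. Thus Theorem \ref{thm:additive} applies, and with probability at least $1-\exp(-c\delta^8m)$ we have $|d_{\vA}-d|\le\epsilon^2$ on $T\times T$. Fix such a matrix $\vA$.

If $\vp,\vq\in T$ and $\|\vp-\vq\|_2\ge\epsilon$, then the numbers $d_{\vA}(\vp,\vq)/\|\vp-\vq\|_2$ and $d(\vp,\vq)/\|\vp-\vq\|_2$ differ by at most $\epsilon$. By Lemma \ref{lem:phi}, the second equals $(\frac12-\phi(\vp,\vq))^{1/2}\le1/\sqrt2$. Their squares therefore satisfy
\begin{equation}\label{eq:large}
\Big|R_{\vA}(\vp,\vq)-\frac12+\phi(\vp,\vq)\Big|\le\epsilon(\sqrt2+\epsilon)\le2\epsilon.
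\end{equation}

Now let $\vx,\vy\in S$ be distinct. By symmetry and scaling, assume $\|\vy\|_2\le\|\vx\|_2=1$, so that $\vx,\vy\in K$. If $\|\vx-\vy\|_2\ge\epsilon$, then \eqref{eq:large} gives \eqref{eq:cone}. Otherwise $\vy=\vx+t\vh$ with $t\in(0,1)$ and
\[
\vh:=\epsilon\,\frac{\vy-\vx}{\|\vy-\vx\|_2}\in K.
\]
The points $\vx-\vh$, $\vx$, $\vx+\vh$ belong to $T$, are at least $\epsilon$ apart, and lie within $\epsilon$ of the unit vector $\vx$. By \eqref{eq:large} and Lemma \ref{lem:phi}(b,c), they satisfy the hypothesis of Theorem \ref{thm:small} with $\tau=3\epsilon$. Since also $0\le\phi(\vx,\vy)\le\epsilon/2$, we conclude that
\[
\Big|R_{\vA}(\vx,\vy)-\frac12+\phi(\vx,\vy)\Big|\le15\sqrt{3\epsilon}+\frac\epsilon2\le30\sqrt\epsilon=\frac\delta2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:additive}}\label{sec:additive}

We first record the standard tools.

\begin{lemma}\label{lem:tools}
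The following statements hold.
\begin{itemize}
\item[(a)] \textup{(Gaussian concentration \cite[Theorems 3.20 and 5.6]{BLM})} If $Y$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Y\le L^2$, and $\mathbb P(|Y-\E Y|>t)\le2\exp(-t^2/(2L^2))$ for all $t>0$.
\item[(b)] \textup{(Sudakov \cite[Corollary 7.4.3]{Ver})} For every nonempty bounded $T\subseteq\R^n$ and $\eta>0$, there is a set $\mathcal N\subseteq T$ with $\log\#\mathcal N\le C\eta^{-2}\omega^2(T)$ such that every point of $T$ is within distance $\eta$ of a point of $\mathcal N$.
\item[(c)] \textup{(Sudakov--Fernique \cite[Theorem 7.2.11]{Ver})} If two centered Gaussian processes satisfy $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all indices $i,j$, then $\E\sup_iX_i\le\E\sup_iY_i$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
Take the net $\mathcal N$ from Lemma \ref{lem:tools}(b). If the constant in the hypothesis on $m$ is large enough, then
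\begin{equation}\label{eq:m}
\eta\sqrt m\ge\max\{4,\,2\omega(T)\}\qquad\text{and}\qquad4(\#\mathcal N)^2\le\exp(\eta^2m/64).
\end{equation}

\textbf{Step 1: Concentration on the net.}
Fix $\vp,\vq\in\mathcal N$ and let $Y:=d_{\vA}(\vp,\vq)$. Since $\|\vp\|_2+\|\vq\|_2\le4$, the variable $Y$ is a $(4/\sqrt m)$-Lipschitz function of $\vA$ in the Frobenius norm. From $d(\vp,\vq)^2=(\E Y)^2+\operatorname{Var}Y$ and Lemma \ref{lem:tools}(a) we get $|d(\vp,\vq)-\E Y|\le4/\sqrt m\le\eta$. The tail bound in the same lemma and a union bound now show that
\begin{equation}\label{eq:net}
|d_{\vA}(\vp,\vq)-d(\vp,\vq)|\le2\eta\qquad\text{for all }\vp,\vq\in\mathcal N,
\end{equation}
except with probability at most $2(\#\mathcal N)^2\exp(-\eta^2m/32)$.

\textbf{Step 2: The cost of rounding to the net.}
Let $V:=(T-T)\cap\eta\B^n$ and
\[
Z:=\sup_{\vv\in V}\|\vA\vv\|_2=\sup_{\vv\in V,\ \vw\in\mathbb S^{m-1}}\langle\vA\vv,\vw\rangle .
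\]
For $\vv,\vv'\in V$ and $\vw,\vw'\in\mathbb S^{m-1}$,
\begin{align*}
\E\big(\langle\vA\vv,\vw\rangle-\langle\vA\vv',\vw'\rangle\big)^2
&=\|\vv-\vv'\|_2^2+\langle\vv,\vv'\rangle\|\vw-\vw'\|_2^2\\
&\le\|\vv-\vv'\|_2^2+\eta^2\|\vw-\vw'\|_2^2 .
\end{align*}
As in the usual proof of Chevet's inequality, compare with the process $\langle\vg,\vv\rangle+\eta\langle\vg',\vw\rangle$, where $\vg'\in\R^m$ is standard Gaussian and independent of $\vg$. Lemma \ref{lem:tools}(c) gives $\E Z\le2\omega(T)+\eta\sqrt m\le2\eta\sqrt m$. Since $Z$ is an $\eta$-Lipschitz function of $\vA$, we have
\begin{equation}\label{eq:round}
Z\le3\eta\sqrt m,
\end{equation}
except with probability at most $2\exp(-m/2)$.

\textbf{Step 3: Conclusion.}
By \eqref{eq:m}, the two failure probabilities add up to at most $\exp(-\eta^2m/64)$. Suppose that \eqref{eq:net} and \eqref{eq:round} hold. Given $\vx,\vy\in T$, choose $\vp,\vq\in\mathcal N$ with $\vx-\vp,\ \vy-\vq\in V$. The triangle inequalities for $d_{\vA}$ and $d$, together with \eqref{eq:lip}, give
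\[
|d_{\vA}(\vx,\vy)-d(\vx,\vy)|\le\frac{2Z}{\sqrt m}+|d_{\vA}(\vp,\vq)-d(\vp,\vq)|+2\eta\le10\eta.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:small}}\label{sec:small}

\begin{proof}[Proof of Theorem \ref{thm:small}]
For $s\ne0$, consider the difference quotient
\[
\vD_s:=\frac{\sigma(\vA\vx+s\vA\vh)-\sigma(\vA\vx)}{s\sqrt m\,\|\vh\|_2}\in\R^m .
\]
By definition,
\[
\|\vD_s\|_2^2=R_{\vA}(\vx,\vx+s\vh)\qquad\text{and}\qquad\|\vD_1+\vD_{-1}\|_2^2=4R_{\vA}(\vx-\vh,\vx+\vh).
\]
Since $\sigma$ is convex, each coordinate of $\vD_s$ is a nondecreasing function of $s\in\R\setminus\{0\}$. Hence $\vD_{-1}\le\vD_t\le\vD_1$ coordinatewise, and the parallelogram law gives
\begin{align*}
\|\vD_1-\vD_t\|_2^2\le\|\vD_1-\vD_{-1}\|_2^2
&=2\|\vD_1\|_2^2+2\|\vD_{-1}\|_2^2-\|\vD_1+\vD_{-1}\|_2^2\\
&\le4\big(\tfrac12+\tau\big)-4\big(\tfrac12-\tau\big)=8\tau .
\end{align*}
As $\|\vD_1\|_2^2\le\frac12+\tau\le1$, we obtain
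\begin{align*}
\Big|\|\vD_t\|_2^2-\frac12\Big|
&\le\Big|\|\vD_1\|_2^2-\frac12\Big|+2\|\vD_1-\vD_t\|_2+\|\vD_1-\vD_t\|_2^2\\
&\le\tau+2\sqrt{8\tau}+8\tau\le15\sqrt\tau.\qedhere
\end{align*}
\end{proof}

\end{document}
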